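\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,indentfirst}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jx}{\langle x\rangle}

\title{The Distance from Perfect Dependence of Ratio-Type Copulas\\ with $r$ Separate Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of copulas can only model the dependence that its members are able to reach. Separate Ratio-Type Copulas, of the form $uv/(1-\theta f(u)g(v))$, have been studied under various assumptions on $f$ and $g$. This paper asks how far one can go with no assumptions on the generators, and with $r$ separate terms in the denominator instead of one.

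For one term we find the best possible pointwise lower bound. It gives the exact minimum of Blomqvist's beta, about $-0.602$, and raises the known lower bound on Spearman's rho from $-0.9139\ldots$ to $-0.8274\ldots$\,. For $r$ terms we prove that, up to factors polynomial in $r$, the uniform distance of the class from the countermonotonic copula is $e^{-\pi\sqrt{2r}}$ and the infimum of $1+\rho$ is $e^{-2\pi\sqrt r}$. Positive dependence is much harder to reach: the infimum of $1-\rho$ has order $r^{-2}$.
\end{abstract}

\section{Introduction}

Copulas describe how random variables depend on each other once their marginal laws have been removed. They are used in finance, hydrology and reliability, where families with a simple formula are preferred \cite{J,N}. A simple formula usually limits the strength of the dependence, and this limit decides which data the family can fit.

Formally, a bivariate copula is a distribution function $C$ on $S=[0,1]^2$ with uniform margins. Every copula satisfies
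$$
W(u,v)=\max\{u+v-1,0\}\ \le\ C(u,v)\ \le\ \min\{u,v\}=M(u,v),
$$
and the copulas $W$ and $M$ represent perfect negative and perfect positive dependence.

The \textit{Separate Ratio-Type Copulas} are those of the form
\begin{equation}\label{eq_D}
D_\theta(u,v)=\frac{uv}{1-\theta f(u)g(v)}\,.
\end{equation}
Let $\alpha_1$ and $\alpha_2$ be the minimum and the maximum of $G=(f-uf')(g-vg')-2uvf'g'$ on $S$. El Ktaibi, Bentoumi and Mesfioui \cite{KBM} showed that all $\theta\in[1/\alpha_1,1/\alpha_2]$ are admissible under the following (normalized) assumptions:
\begin{itemize}
\item[A1.] $f(0)=g(0)=1$ and $f(1)=g(1)=0$.
\item[A2.] $f$ and $g$ decrease strictly.
\item[A3.] $fg\le 1-uv$.
\end{itemize}
Adwan and Sottocornola \cite{AS} found that this interval can miss admissible values. They also proved that it is exact for concave generators obeying a further inequality, with $\alpha_1=-f'(1)g'(1)$. Concavity gives $f\le |f'(1)|(1-u)$, and likewise for $g$. So their copulas never go below $uv/(1+(1-u)(1-v))$, whose Blomqvist's beta is only $-1/5$. It is natural to ask how much any weakening of the assumptions could gain.

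The closest work is by El Ktaibi, Portaluri and Sottocornola \cite{KPS}, who treat nonincreasing $C^1$ generators. They proved that the supremum of Spearman's rho is $0.7783\ldots$ and that the infimum lies between $-0.9139\ldots$ and $-0.7543\ldots$\,. Their lower bound compares the rank of $fg$ with $2\times2$ Cauchy determinants.

Here the generators are arbitrary, and $\theta fg$ may be replaced by a sum of $r$ such products. Our aims are:
\begin{itemize}
\item For $r=1$, to find the least possible value of the copula at every point (Theorem \ref{th_env}) and to deduce that $\rho\ge \frac{15}2-\frac{27\pi^2}{32}=-0.8274\ldots$ (Theorem \ref{th_rho}).
\item For large $r$, to find how closely $W$ can be approached, up to polynomial factors, and how closely $M$ can be approached, up to constant factors (Theorem \ref{th_main}). This is the main result.
\end{itemize}

\section{Bivariate copulas}

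Let $(U,V)$ have copula $D$. Put $Z=U+V-1$ and
$$
\overline D(u,v)=\Pr(U>u,V>v)=D(u,v)-(u+v-1).
$$
We write $\|\cdot\|$ for the uniform norm on $S$. Blomqvist's $\beta$, Kendall's $\tau$ and Spearman's $\rho$ satisfy (see \cite{N})
\begin{equation}\label{eq_meas}
\begin{gathered}
1+\beta=4D(\tfrac12,\tfrac12),\qquad 1+\tau=4\,\E D(U,V),\\
1+\rho=12\iint_S(D-W)=6\,\E Z^2,\qquad 1-\rho=6\,\E(U-V)^2 .
\end{gathered}
\end{equation}
Since $\E W(U,V)=\E Z_+=\int_0^1D(w,1-w)\,dw\le\|D-W\|$, we have
\begin{equation}\label{eq_comp}
1+\beta\le4\|D-W\|,\qquad 4\,\E Z_+\le 1+\tau\le 8\|D-W\|.
\end{equation}

\begin{defi}
For $r\ge1$, $\cR_r$ is the set of copulas that can be written on $(0,1]^2$ as
$$
D(u,v)=\frac{uv}{1-\sum_{k=1}^r\theta_kf_k(u)g_k(v)}
$$
with real numbers $\theta_k$ and arbitrary real functions $f_k,g_k$ on $(0,1]$.
\end{defi}

Such a copula is positive on $(0,1]^2$, and the class can be described through $1/D$.

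\begin{rem}\label{rem_rank}
A copula $D$, positive on $(0,1]^2$, belongs to $\cR_r$ if and only if $1/D(u,v)=a(u)\cdot b(v)$ for some functions $a,b:(0,1]\to\mathbb R^{r+1}$.
\end{rem}
\begin{proof}
Necessity is clear. Conversely, the margins give $a(u)\cdot b(1)=1/u$ and $a(1)\cdot b(v)=1/v$, so
$$
\frac{uv}{D(u,v)}-1=\bigl(u\,a(u)-a(1)\bigr)\cdot v\,b(v).
$$
The first factor is orthogonal to $b(1)\ne0$. Expanding it in a basis of $b(1)^\perp$ gives $r$ terms.
\end{proof}

\section{A preliminary result}

We begin with $r=1$. Let $A,B>0$ satisfy
\begin{equation}\label{eq_AB}
A+B+\sqrt{8AB}=1,
\end{equation}
and define
$$
m=\sqrt{AB/2},\qquad P=A+m,\qquad Q=B+m,\qquad \Phi(z)=1-m+me^z,\qquad \sigma=\Phi'/\Phi .
$$
Then $A+B=1-4m$, $PQ=m(1-m)$ and $(A-B)^2=1-8m(1-m)$. The range of $m$ is $(0,m_0]$, where $m_0=(2-\sqrt2)/4$ corresponds to $A=B$. Moreover $\sigma(0)=m$, $\sigma'=\sigma(1-\sigma)$ and
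\begin{equation}\label{eq_square}
(A+\sigma)(B+\sigma)-\sigma(1-\sigma)=2(\sigma-m)^2\ge0 .
\end{equation}
For $\ell>0$ we set
\begin{equation}\label{eq_point}
\begin{gathered}
\xi_\ell=A\ell-\log\Phi(-\ell),\qquad \eta_\ell=B\ell-\log\Phi(-\ell),\\
s_\ell=\Phi(\ell)\Phi(-\ell)-1=4m(1-m)\sinh^2(\ell/2).
\end{gathered}
\end{equation}
All three quantities increase strictly from $0$ to $\infty$ with $\ell$.

\begin{ex}\label{ex_ext}
For $z_1,z_2\ge0$ let
$$
H(z_1,z_2)=e^{-Az_1-Bz_2}\frac{\Phi(-\ell)}{\Phi(z_1+z_2-\ell)}\,.
$$
The maps $u=H(z_1,0)$ and $v=H(0,z_2)$ are decreasing bijections onto $(0,1]$. Define $D(u,v)=H(z_1,z_2)$. By \eqref{eq_square},
$$
\partial_1\partial_2H=2H\cdot\bigl(\sigma(z_1+z_2-\ell)-m\bigr)^2\ge0,
$$
so $D$, extended by $0$ to the axes, is a copula. With $\kappa=(1-m)e^\ell/m$ and $\chi(z)=\sqrt\kappa\,(e^z-1)/(e^z+\kappa)$, a direct expansion gives
\begin{equation}\label{eq_chi}
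\frac{uv}{D}=\frac{\Phi(-\ell)\,\Phi(z_1+z_2-\ell)}{\Phi(z_1-\ell)\,\Phi(z_2-\ell)}=1+\chi(z_1)\chi(z_2).
\end{equation}
Hence $D$ has the form \eqref{eq_D} with $\theta=-\kappa$, $f=\chi(z_1)/\sqrt\kappa$ and $g=\chi(z_2)/\sqrt\kappa$. Conditions A1 and A2 are clear. Also $1-f=ue^{Az_1}\ge u$ and $1-g\ge v$, which gives A3. Taking $z_1=z_2=\ell$, we find that $uv/D=1+s_\ell$ at the point $(e^{-\xi_\ell},e^{-\eta_\ell})$, and that $\chi(\ell)^2=s_\ell$.
\end{ex}

The density of this copula vanishes on the curve $z_1+z_2=\ell$. We compare it with any other member of $\cR_1$ by integrating along that curve.

\begin{theo}\label{th_pre}
Let $D\in\cR_1$, and suppose that $uv/D\ge1+s_\ell$ at the point $(e^{-\xi},e^{-\eta})$. Then
$$
Q\xi+P\eta\ \ge\ Q\xi_\ell+P\eta_\ell\,.
$$
\end{theo}
\begin{proof}
Write $D(e^{-y_1},e^{-y_2})=e^{-y_1-y_2}/N$ with $N=1+F_1(y_1)F_2(y_2)$. Moving a constant from one factor to the other, we may assume that $F_1(\xi)=F_2(\eta)\ge\sqrt{s_\ell}$. The margins force $F_1(0)=F_2(0)=0$. Both functions are locally Lipschitz, because $D$ is Lipschitz and positive on $(0,1]^2$.

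Whenever $F_1'(y_1)$ and $F_2'(y_2)$ exist, the iterated derivative $\partial_2\partial_1(e^{-y_1-y_2}/N)$ exists. It is nonnegative since $D$ is a distribution function. This reads
\begin{equation}\label{eq_dens}
(N+F_1'F_2)(N+F_1F_2')\ge F_1'F_2'\,.
\end{equation}

The $F_i$ need not be monotone, so we use the first passage times
$$
T_i(x)=\min\{y\ge0:F_i(y)=x\},\qquad 0\le x\le\sqrt{s_\ell}\,.
$$
They are increasing, with $T_1\le\xi$ and $T_2\le\eta$. A Lipschitz function maps null sets to null sets. Therefore, for almost every $x$, $T_i$ is differentiable at $x$ and $F_i$ is differentiable at $T_i(x)$. At such points $F_i'(T_i(x))\,T_i'(x)=1$, and both factors are positive. For any such points $x_1$ (for $i=1$) and $x_2$ (for $i=2$), \eqref{eq_dens} becomes
\begin{equation}\label{eq_T}
\Bigl(T_1'(x_1)+\frac{x_2}{N}\Bigr)\Bigl(T_2'(x_2)+\frac{x_1}{N}\Bigr)\ge\frac1{N^2},\qquad N=1+x_1x_2 .
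\end{equation}

Now put $x_i=\chi(z_i)$. Differentiate the logarithm of \eqref{eq_chi}, first in $z_1$ and then in $z_2$. On the line $z_1+z_2=\ell$ we obtain
$$
\frac{\chi'(z_1)\chi(z_2)}{N}=m-\sigma(z_1-\ell),\qquad \frac{\chi'(z_1)\chi'(z_2)}{N^2}=m(1-m)=PQ .
$$
Let $w_i(z)=(T_i\circ\chi)'(z)+m-\sigma(z-\ell)$, which is positive almost everywhere on $(0,\ell)$. Multiplying \eqref{eq_T} by $\chi'(z_1)\chi'(z_2)$ gives $w_1(z)\,w_2(\ell-z)\ge PQ$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq_w}
Q\,w_1(z)+P\,w_2(\ell-z)\ge2PQ\qquad\text{for almost every } z\in(0,\ell).
\end{equation}
The integral of the derivative of an increasing function is at most its increment. Hence
$$
\int_0^\ell w_1\le\xi+m\ell+\log\Phi(-\ell)=\xi-\xi_\ell+P\ell,\qquad \int_0^\ell w_2\le\eta-\eta_\ell+Q\ell .
$$
Integrating \eqref{eq_w} yields $Q(\xi-\xi_\ell)+P(\eta-\eta_\ell)\ge0$.
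\end{proof}

\section{The lower bound for one term}

\begin{theo}\label{th_env}
Every $(u,v)\in(0,1)^2$ equals $(e^{-\xi_\ell},e^{-\eta_\ell})$ for some $\ell>0$ and some $A,B$ satisfying \eqref{eq_AB}. For any such choice,
$$
\min_{D\in\cR_1}D(u,v)=\frac{uv}{1+\Lambda(u,v)},\qquad\text{where}\quad\Lambda(u,v)=s_\ell\,.
$$
The minimum is attained by generators that satisfy A1, A2, A3.
\end{theo}
\begin{proof}
The curve \eqref{eq_AB} is parametrized by $A/B\in(0,\infty)$. At each of its points exactly one $\ell$ gives $\xi_\ell+\eta_\ell=-\log(uv)$. This $\ell$ varies continuously, and it is bounded because $A+B\ge1-4m_0>0$. Since $\xi_\ell\le A\ell-\log(1-m)$, we have $\xi_\ell\to0$ as $A/B\to0$. In the same way $\eta_\ell\to0$ as $A/B\to\infty$. So some intermediate value gives $\xi_\ell=-\log u$.

Example \ref{ex_ext} attains the stated value. If some $D\in\cR_1$ were smaller at $(u,v)$, we would have $uv/D\ge1+s_{\ell'}$ there for some $\ell'>\ell$. Theorem \ref{th_pre} would give $Q\xi_\ell+P\eta_\ell\ge Q\xi_{\ell'}+P\eta_{\ell'}$, which is false.
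\end{proof}

\begin{ex}
On the diagonal $A=B=(\sqrt2-1)/2$ and $m(1-m)=1/8$. With $\zeta=\sqrt{\Lambda(u,u)}=\sinh(\ell/2)/\sqrt2$, formula \eqref{eq_point} gives
\begin{equation}\label{eq_diag}
u=\frac{\zeta+\sqrt{1+2\zeta^2}}{\bigl(\sqrt2\,\zeta+\sqrt{1+2\zeta^2}\bigr)^{\sqrt2}}\,,\qquad -\frac{d\log u}{d\zeta}=\frac1{\zeta+\sqrt{1+2\zeta^2}}\,.
\end{equation}
For $u=1/2$ the solution is $\zeta\approx1.2297$. Therefore
$$
\min_{\cR_1}\beta=-\frac{\zeta^2}{1+\zeta^2}\approx-0.602 .
$$
\end{ex}

\begin{ex}
In \cite[Example 4.1]{AS} an admissible $\theta$ is about $1.57$ times $1/\alpha_1$. This factor can be arbitrarily large under A1, A2, A3. Take $A=B$ in Example \ref{ex_ext} and let $\ell\to\infty$, so that $\theta=-\kappa\to-\infty$. At $e^{z_1}=e^{z_2}=\kappa/9$ we have $f\to0.1$ and $-uf'\to0.09/(A+0.1)$. Hence $G\to-0.0172\ldots$ at this point, and eventually $-60<1/\alpha_1<0$.
\end{ex}

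\section{The restriction on Spearman's rho}

To integrate the lower bound we reduce it to the single variable
$$
t=\frac{(1-u)(1-v)}{uv}\,.
$$

\begin{rem}\label{rem_t}
If $0<t\le12$, then $\Lambda(u,v)\le t+\frac23t^2$.
\end{rem}
\begin{proof}
\textit{The diagonal.} Put $u=v=1/(1+x)$, so that $t=x^2$. By \eqref{eq_diag},
$$
(1+x)\zeta'-\zeta=\sqrt{1+2\zeta^2},\qquad\zeta(0)=0 .
$$
The function $y=x\sqrt{1+2x^2/3}$ satisfies $y\cdot\bigl((1+x)y'-y\bigr)=x+\frac43x^3+\frac23x^4$, and
$$
\bigl(x+\tfrac43x^3+\tfrac23x^4\bigr)^2-y^2(1+2y^2)=\tfrac49x^5\Bigl[\bigl(3-2x+\tfrac12x^2\bigr)+x^2\bigl(\tfrac72-x\bigr)\Bigr].
$$
This is nonnegative on $[0,7/2]$. So $y$ is a supersolution there and $\zeta\le y$, which is the claim.

\textit{The general case.} It suffices to find a diagonal point with the same $\Lambda$ and no larger $t$. By symmetry assume $A\ge B$. Let $m$ increase to $m_0$, and adjust $\ell$ to keep $s_\ell$ fixed. The point $(\xi,\eta)=(\xi_\ell,\eta_\ell)$ traces a continuous curve, smooth for $m<m_0$, that ends on the diagonal. We denote $d/dm$ by a dot.

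By Example \ref{ex_ext} and Theorem \ref{th_pre}, the linear form $Q\xi+P\eta$ associated with any point of this curve is minimized, along the curve, at that point. Thus $Q\dot\xi+P\dot\eta=0$. Also $\xi-\eta=\ell\sqrt{1-8m(1-m)}$ decreases with $m$. Hence $(\dot\xi,\dot\eta)=c\,(-P,Q)$ with $c\ge0$, and
$$
\frac{\dot t}{t}=\frac{\dot\xi}{1-u}+\frac{\dot\eta}{1-v}=c\,\frac{(Pv-Qu)-(P-Q)}{(1-u)(1-v)}\,.
$$

It remains to prove $Pv-Qu\le P-Q$. For this we fix $m$ and vary $\ell$. Equality holds at $\ell=0$. With $\sigma=\sigma(-\ell)$, the derivative of $Pv-Qu$ is $Qu(A+\sigma)-Pv(B+\sigma)$. These two terms are equal at $\ell=0$, and by \eqref{eq_square}
$$
\frac{d}{d\ell}\log\frac{Qu(A+\sigma)}{Pv(B+\sigma)}=(A-B)\Bigl(\frac{\sigma(1-\sigma)}{(A+\sigma)(B+\sigma)}-1\Bigr)\le0 .
$$
So $Pv-Qu$ is nonincreasing in $\ell$.
\end{proof}

Since $W=uv(1-t)_+$, it follows that no member of $\cR_1$ touches $W$ in the open square. In \cite{KPS} the contact set in $\{u+v>1\}$ was shown to have measure zero.

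\begin{theo}\label{th_rho}
Every $D\in\cR_1$ satisfies
$$
\rho(D)\ \ge\ \frac{15}2-\frac{27\pi^2}{32}=-0.8274\ldots
$$
\end{theo}
\begin{proof}
Let $q=1/(1+t)$. If $q\ge1/13$, Theorem \ref{th_env} and Remark \ref{rem_t} give
$$
\frac{D}{uv}\ \ge\ q-\frac{2q(1-q)^2}{2-q+2q^2}\ \ge\ q-q(1-q)^2\,\frac{5-2q}4\,,
$$
because $(5-2q)(2-q+2q^2)-8=(2-q)(1-2q)^2\ge0$. If $q<1/13$, the last expression is negative, so it is still a lower bound.

The reflection $(u,v)\mapsto(1-u,1-v)$ exchanges $q$ and $1-q$, and it preserves
$$
uv\,q(1-q)^2=\frac{[uv(1-u)(1-v)]^2}{[uv+(1-u)(1-v)]^3}\,.
$$
So the factor $(5-2q)/4$ may be replaced by $1$ under the integral. We get
$$
\rho(D)\ge\Bigl(12\iint_S uvq-3\Bigr)-12J,\qquad J=\iint_S uv\,q(1-q)^2 .
$$
The bracket equals $3(1-\pi^2/8)$ by \cite[Theorem 4.1]{KPS}, and we compute $J$ by the method used there. Put $u=(1+X)/2$ and $v=(1+Y)/2$, with $X,Y$ independent and uniform on $[-1,1]$. Only the even part of $(1+XY)^{-3}$ contributes, and its series has nonnegative terms. Thus
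$$
J=\frac1{32}\,\E\,\frac{(1-X^2)^2(1-Y^2)^2}{(1+XY)^3}=\sum_{j=1,3,5,\dots}\frac{j+1}{j(j+2)^2(j+4)^2}\,.
$$
The summand equals
$$
\frac1{64}\Bigl(\frac1j-\frac{12}{j+2}+\frac{11}{j+4}\Bigr)+\frac1{8(j+2)^2}+\frac3{16(j+4)^2}\,,
$$
so $J=5\pi^2/128-3/8$. The result follows.
\end{proof}

\section{The restriction on the number of terms}

We now allow any $r$. Above the antidiagonal, $1/W$ is a Cauchy kernel, while $1/D$ has rank at most $r+1$. For $r=1$, the idea of exploiting this conflict and averaging it into moments of $Z$ is due to \cite{KPS}. To get the right exponent for large $r$ we sample at nodes proportional to $e^{c\sqrt k}$. This spacing comes from rational approximation, where root-exponential rates go back to Newman \cite{New}; see also \cite{St,TNW}.

\begin{rem}\label{rem_nodes}
Let $p\in\{1,2\}$ and $N\ge2$. There are distinct $x_1,\dots,x_N\in(0,1/4]$ such that the numbers $b_i=\prod_{k\ne i}|x_i-x_k|/(x_i+x_k)$ satisfy
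$$
(x_ix_j)^{p/2}\,b_ib_j\ \ge\ 4^{-p}\,e^{-1-\pi\sqrt{2pN}}\qquad\text{for all } i,j .
$$
\end{rem}
\begin{proof}
Take $c=\pi\sqrt{2/p}$ and $x_k=\frac14e^{c(\sqrt k-\sqrt N)}$. The function
$$
\varphi(y)=\log\coth\frac{|y|}2=2\sum_{n\text{ odd}}\frac{e^{-n|y|}}n
$$
decreases with $|y|$. Its series gives $\int_{\mathbb R}\varphi=\pi^2/2$ and $\int_0^\infty y\varphi(y)\,dy<\pi^2/4$. Compare the $k$-th term below with the integral over $[k,k+1]$ if $k<i$, and over $[k-1,k]$ if $k>i$:
\begin{align*}
-\log b_i=\sum_{k\ne i}\varphi\bigl(c(\sqrt k-\sqrt i)\bigr)&\le\int_0^\infty\varphi\bigl(c(\sqrt y-\sqrt i)\bigr)\,dy\\
&=\int_{-\sqrt i}^\infty2(\sqrt i+z)\,\varphi(cz)\,dz\le\frac{\pi^2\sqrt i}{c}+\frac12\,.
\end{align*}
Since $\pi^2/c=pc/2$, we get $x_i^{p/2}b_i\ge2^{-p}e^{-1/2-pc\sqrt N/2}$. Finally $pc=\pi\sqrt{2p}$.
\end{proof}

\begin{theo}\label{th_low}
Let $D\in\cR_r$ and $N=r+2$. Then
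$$
\min\{1+\beta,\,1+\tau\}\ge\frac{e^{-\pi\sqrt{2N}}}{3N^2}\,,\qquad 1+\rho\ge\frac{e^{-2\pi\sqrt N}}{N^2}\,.
$$
\end{theo}
\begin{proof}
Take the nodes of Remark \ref{rem_nodes} and $w\in[1/4,3/4]$. Put $\varepsilon_{ij}(w)=\overline D(w+x_i,1-w+x_j)\ge0$. By Remark \ref{rem_rank}, the $N\times N$ matrix
$$
\frac1{D(w+x_i,1-w+x_j)}=\frac1{x_i+x_j+\varepsilon_{ij}}
$$
is singular. Write it as $\Gamma-E$, where $\Gamma_{ij}=1/(x_i+x_j)$ and $0\le E_{ij}\le\varepsilon_{ij}/(4x_ix_j)$. The classical formula for the inverse of a Cauchy matrix \cite{Sch} gives
$$
|(\Gamma^{-1})_{ij}|=\frac{4x_ix_j}{(x_i+x_j)\,b_ib_j}\le2d_id_j,\qquad d_i=\frac{\sqrt{x_i}}{b_i}\,.
$$
Choose a null vector $y$ of $\Gamma-E$ with $\max_i|y_i|/d_i=1$. From $y=\Gamma^{-1}Ey$ we get $1\le2\sum_{i,j}d_id_jE_{ij}$, and hence
\begin{equation}\label{eq_cauchy}
\sum_{i,j}\frac{\varepsilon_{ij}(w)}{\sqrt{x_ix_j}\;b_ib_j}\ge2 .
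\end{equation}

For $w=1/2$ we have $\varepsilon_{ij}\le\overline D(\frac12,\frac12)=(1+\beta)/4$. The nodes with $p=1$ then give $1+\beta\ge(2/e)N^{-2}e^{-\pi\sqrt{2N}}$.

Next, $\varepsilon_{ij}(w)$ is the probability that $1-V+x_j<w<U-x_i$. Integrating \eqref{eq_cauchy} over $[1/4,3/4]$, we find
$$
\sum_{i,j}\frac{\E(Z-x_i-x_j)_+}{\sqrt{x_ix_j}\;b_ib_j}\ge1 .
$$
By \eqref{eq_comp} each numerator is at most $(1+\tau)/4$. With $p=1$ this gives $1+\tau\ge(1/e)N^{-2}e^{-\pi\sqrt{2N}}$.

Finally, $(Z-a)_+\le Z^2/(4a)$ for $a>0$. So each numerator is also at most $(1+\rho)/(48\sqrt{x_ix_j})$. With $p=2$ this gives $1+\rho\ge(3/e)N^{-2}e^{-2\pi\sqrt N}$.
\end{proof}

Near $M$ the same restriction on the rank is much more severe.

\begin{theo}\label{th_M}
If $D\in\cR_r$, then $\E|U-V|\ge\dfrac1{64(8r+13)}$.
\end{theo}
\begin{proof}
Let $n=r+1$, $N=16n+9$ and $h=1/(4N+4)$. For $w\in[0,h]$ put $t_i=\frac34+w+ih$, $0\le i\le N$. Let $\mu_{ij}$ be the mass that $D$ gives to $[t_{i-1},t_i]\times[t_{j-1},t_j]$, and let $Y_{ij}$ be the rectangle increment of $-1/D$ on the same cell. The matrix $Y$ has rank at most $n$.

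Let $a\le b,c\le d$ be the values of $D$ at the corners of a cell, and let $d'=b+c-a=d-\mu_{ij}$. All five numbers lie in $[1/2,1]$, and
$$
Y_{ij}=\Bigl(\frac1{d'}-\frac1d\Bigr)-\int_0^{b-a}\!\!\int_0^{c-a}\frac{2\,dx\,dy}{(a+x+y)^3}\,.
$$
Therefore $\mu_{ij}-16h^2\le Y_{ij}\le4\mu_{ij}$. The absolute row sums of $Y$, and so the moduli of its eigenvalues, are at most $4h+16Nh^2\le8h$. It follows that
$$
\sum_i\mu_{ii}\le\operatorname{tr}Y+4h\le(8n+4)h .
$$

Put $\delta(t)=t-D(t,t)=\Pr(U\le t<V)=\Pr(V\le t<U)$. Then $\mu_{ii}\ge h-\delta(t_{i-1})-\delta(t_i)$, so
$$
2\sum_{i=0}^N\delta(t_i)\ge(N-8n-4)h=\frac18\,.
$$
Integrating in $w$ gives $\E|U-V|=2\int_0^1\delta\ge h/8$.
\end{proof}

\begin{ex}\label{ex_M}
The order $1/r$ is attained. Let $n=r+1$, $\theta_k=1/n$ and
$$
f_k(u)=g_k(u)=\min\{1,(k+1-nu)_+\},\qquad 1\le k\le r .
$$
For $r=1$ this generator is the function $h_2$ of \cite{AS}, and the copula appears in \cite{KPS}. The resulting function $D$ is continuous. It equals $M$ outside the squares $[k/n,(k+1)/n]^2$, and it equals $nuv$ on the square with $k=0$. On the square with $k\ge1$, writing $c=(k+1)/n$, its mixed derivative is
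$$
c\,\frac{c\,(1-f_k(u))(1-f_k(v))+nuv}{\bigl(c-f_k(u)f_k(v)/n\bigr)^3}\ge0 .
$$
So $D\in\cR_r$, $|U-V|\le1/n$ almost surely, and $\|M-D\|\le1/n$.
\end{ex}

\section{The construction}

To match Theorem \ref{th_low} we approximate $1/x$ by a short exponential sum $K$ and use $1/K$ as an Archimedean generator. Such sums have a long history \cite{BH}, and sharp rates for negative powers were recently obtained in \cite{SG}. The scheme of applying the trapezoidal rule and then compressing the small exponents is found in \cite{BM}.

Our additional difficulty is that $1/K$ must be convex on a whole half-line. The reciprocal of $1/x$ is linear, so a small error can destroy convexity. We therefore start from a slightly curved model. We write $\jx=1+|x|$ and
$$
\Delta K=2K'^2-KK'',\qquad\text{so that}\qquad(1/K)''=\Delta K/K^3 .
$$
In this section $c$ and $C$ denote positive absolute constants that may change from line to line. For $p\in\{1,2\}$ let
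$$
K_0(x)=\int_0^1\omega(\lambda)e^{-\lambda x}\,d\lambda,\qquad
\omega(\lambda)=\begin{cases}1-\lambda-\lambda\log\lambda&\text{if }p=1,\\ 1-\lambda^2&\text{if }p=2.\end{cases}
$$
In both cases $\omega$ is concave and positive on $(0,1)$, and $\omega(1)=0$. Since $-K_0'/K_0\to1$ as $x\to-\infty$, we can fix $x_0>0$ such that $-K_0'/K_0>1/2$ at $-x_0$.

\begin{rem}\label{rem_K0}
For $x\ge-x_0$ and $j=0,1,2$,
$$
K_0\ge c\jx^{-1},\qquad|K_0^{(j)}|\le C\jx^{-1-j},\qquad\Delta K_0\ge c\jx^{-4-p}.
$$
As $x\to\infty$, $1/K_0-x$ is $O(\log x)$ if $p=1$ and $O(1/x)$ if $p=2$.
\end{rem}
\begin{proof}
As $x\to\infty$, extending the integral to $(0,\infty)$ changes $K_0$ and its first two derivatives by $O(e^{-x/2})$. The extended integral is $1/x+k(x)$. Here $k=(\log x+\gamma-2)/x^2$ if $p=1$, with $\gamma$ Euler's constant, and $k=-2/x^3$ if $p=2$. Moreover
$$
\Delta(1/x+k)=-x^{-3}(x^2k)''+\Delta k\sim p^2x^{-4-p}.
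$$
This proves all the claims for large $x$. By continuity it remains to show that $\Delta K_0(x)>0$ for every $x$.

The probability density $\omega(\lambda)e^{-\lambda x}/K_0(x)$ on $(0,1)$ is log-concave, so its survival function $\overline F$ is log-concave too \cite{BB}. Hence $\overline F(a+b)\le\overline F(a)\overline F(b)$ for $a,b\ge0$, with strict inequality for $a,b\in(1/2,1)$. Integrating in $a$ and $b$ gives $K_0''/(2K_0)<(K_0'/K_0)^2$.
\end{proof}

\begin{rem}\label{rem_K}
Let $T\to\infty$ and $R=e^T$. There are sums $K(x)=\sum_{k=1}^nc_ke^{-\lambda_kx}$, with $c_k>0$, $0<\lambda_k<1$ and
\begin{equation}\label{eq_n}
n\le\frac{p\,T^2}{2\pi^2}+CT\log T,
\end{equation}
such that, uniformly on $[-x_0,R]$,
\begin{equation}\label{eq_err}
|K^{(j)}-K_0^{(j)}|=o(1)\,\jx^{-1-j-p},\qquad j=0,1,2 .
\end{equation}
\end{rem}
\begin{proof}
\textit{An infinite sum.} Put
$$
\vartheta=\frac\pi2-\frac1T,\qquad a=\log T,\qquad b=\frac p{4\pi\vartheta},\qquad\nu(y)=ay+by^2 .
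$$
For $k\ge1$ let $y_k>0$ solve $\nu(y_k)=k$. Define
$$
\lambda_k=e^{-y_k},\qquad c_k=\frac{\lambda_k\,\omega(\lambda_k)}{\nu'(y_k)},\qquad K_1(x)=\sum_{k\ge1}c_ke^{-\lambda_kx}.
$$
Fix $j$ and $x\ge-x_0$. Let $h(y)=\lambda^{j+1}\omega(\lambda)e^{-\lambda x}$, where $\lambda=e^{-y}$ and $\log\lambda=-y$. This function is entire, vanishes at $0$, and decays exponentially in the half-strip $\operatorname{Re}y\ge0$, $0\le\operatorname{Im}y\le\vartheta$.

Regard $h/\nu'$ as a function of $\nu\ge0$ and extend it by $0$. It is continuous, integrable and of bounded variation, so Poisson's summation formula applies \cite[Ch.~II, \S13]{Zy}:
$$
(-1)^j\bigl(K_1^{(j)}-K_0^{(j)}\bigr)=\sum_{k\ge1}\frac{h(y_k)}{\nu'(y_k)}-\int_0^\infty h\,dy=2\operatorname{Re}\sum_{l\ge1}\int_0^\infty h(y)\,e^{2\pi il\nu(y)}\,dy .
$$
In the half-strip, $\operatorname{Im}\nu=(a+2b\operatorname{Re}y)\operatorname{Im}y\ge0$. We may therefore move each integral to the path $\mathcal C$ that goes from $0$ to $i\vartheta$ and then to $i\vartheta+\infty$. Summing over $l$,
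$$
|K_1^{(j)}-K_0^{(j)}|\le2\int_{\mathcal C}\frac{|h(y)|\,|dy|}{e^{2\pi\operatorname{Im}\nu(y)}-1}\,.
$$
For large $T$ we have $\vartheta>1$ and $\cos\vartheta\ge1/(2T)$. We split the path into three parts.
\begin{itemize}
\item $y=is$, $0\le s\le1$. Here $|h|\le Cse^{-|x|/2}$, so the contribution is at most
$$
Ce^{-|x|/2}\int_0^\infty\frac{s\,ds}{e^{2\pi as}-1}\le Ca^{-2}e^{-|x|/2}.
$$
\item $y=is$, $1\le s\le\vartheta$. Here $|h|\le Ce^{-|x|/(2T)}$, so the contribution is at most $Ce^{-2\pi a}(T/\jx)^{1+j+p}$.
\item $y=s+i\vartheta$, $s\ge0$. Here $\omega$ is bounded and $2\pi\operatorname{Im}\nu=2\pi\vartheta a+ps$. With $\varrho=e^{-s}$, the contribution is at most
$$
Ce^{-2\pi a}\int_0^1\varrho^{\,j+p}e^{-x\varrho\cos\vartheta}\,d\varrho\le Ce^{-2\pi a}(T/\jx)^{1+j+p}.
$$
\end{itemize}
Since $1+j+p\le5$ and $e^{-2\pi a}T^5=T^{5-2\pi}\to0$, the function $K_1$ satisfies \eqref{eq_err}.

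\textit{A finite sum.} We keep the terms with $\lambda_k\ge1/R$. There are at most $\nu(T)$ of them. The others define a positive measure $\sum c_k\delta_{\lambda_k}$ on $(0,1/R)$, with infinite support and mass at most $K_1(0)\le C$. We replace it by its Gauss quadrature rule with $n_0=\lceil T\rceil$ nodes. This rule has positive weights and nodes in $(0,1/R)$, and it is exact for polynomials of degree at most $2n_0-1$ \cite[\S3.4]{Sz}.

For $|x|\le R$ and $0<\lambda<1/R$, Taylor's formula shows that $\lambda^je^{-\lambda x}$ is within $e/(2n_0-2)!$ of such a polynomial in $\lambda$. So the replacement changes $K_1^{(j)}$ by at most $C/(2n_0-2)!=o(R^{-5})$, and \eqref{eq_err} is preserved. The number of terms is at most $\nu(T)+n_0$. This gives \eqref{eq_n}, because $b=p/(2\pi^2)+O(1/T)$.
\end{proof}

\begin{theo}\label{th_up}
Let $p\in\{1,2\}$ and let $T$ be large. There is an Archimedean copula $D\in\cR_n$, with $n$ as in \eqref{eq_n}, such that
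$$
\|D-W\|\le CTe^{-T}\quad\text{if }p=1,\qquad\qquad 1+\rho(D)\le CTe^{-2T}\quad\text{if }p=2 .
$$
\end{theo}
\begin{proof}
Let $\psi=1/K$, with $K$ from Remark \ref{rem_K}. This function increases strictly and tends to $0$ at $-\infty$.

\textit{Convexity.} On $[-x_0,R]$, Remarks \ref{rem_K0} and \ref{rem_K} give
$$
\Delta K=\Delta K_0+o(1)\jx^{-4-p}>0 .
$$
They also give $-K'/K>1/2$ at $-x_0$. Since $K$ is log-convex, this inequality persists for $x\le-x_0$. All exponents lie in $(0,1)$, so $K''\le|K'|$, and for $x\le-x_0$ we get $\Delta K\ge|K'|\,(2|K'|-K)>0$. Thus $\psi$ is convex on $(-\infty,R]$.

Consequently
$$
D(u,v)=\frac{\psi(x+y-R)}{\psi(R)},\qquad u=\frac{\psi(x)}{\psi(R)},\quad v=\frac{\psi(y)}{\psi(R)},\qquad x,y\le R,
$$
is an Archimedean copula. Its reciprocal is $\psi(R)\sum_kc_ke^{\lambda_kR}e^{-\lambda_kx}e^{-\lambda_ky}$, so $D\in\cR_n$ by Remark \ref{rem_rank}.

\textit{The distance from $W$.} Put $\varepsilon(x)=|\psi(x)-x_+|$. On $[-x_0,R]$ the two remarks give $|\psi-1/K_0|\le C\jx^{1-p}$ and $\psi'\le C$. For $x\le-x_0$ we have $\psi\le Ce^{x/2}$, because $\psi'/\psi>1/2$, and $\psi'\le C$ by convexity. Hence $\psi(R)\ge R/2$, and
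$$
\sup_{x\le R}\varepsilon\le CT\quad\text{if }p=1,\qquad\qquad\int_{-\infty}^R\varepsilon\le CT\ \text{ and }\ \varepsilon(R)\le\frac CR\quad\text{if }p=2 .
$$
Now $\psi(R)\,W=(\psi(x)+\psi(y)-\psi(R))_+\le(x_++y_+-R)_++\varepsilon(x)+\varepsilon(y)+\varepsilon(R)$, and the matching lower estimate holds with the three errors subtracted. Since $x_++y_+\ge x+y$, the lower estimate gives
\begin{equation}\label{eq_DW}
0\le D-W\le\frac2R\bigl(\varepsilon(x+y-R)+\varepsilon(x)+\varepsilon(y)+\varepsilon(R)\bigr).
\end{equation}
This settles the case $p=1$.

For $p=2$, let $(u,v)$ be uniform on $S$. Then $x$ and $y$ are independent, with density $\psi'/\psi(R)\le C/R$ on $(-\infty,R]$. The variable $x+y-R$ also lies in $(-\infty,R]$, and its density obeys the same bound. Taking expectations in \eqref{eq_DW} gives $\iint_S(D-W)\le CT/R^2$, and we conclude by \eqref{eq_meas}.
\end{proof}

\section{The main theorem}

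The lower bounds and the constructions now meet.

\begin{theo}\label{th_main}
There is an absolute constant $C$ such that the following holds for all $r\ge2$. All infima are taken over $D\in\cR_r$.
\begin{enumerate}
\item Each of $\inf\|D-W\|$, $\inf(1+\beta)$ and $\inf(1+\tau)$ lies between
$$
r^{-C}e^{-\pi\sqrt{2r}}\qquad\text{and}\qquad r^{C}e^{-\pi\sqrt{2r}} .
$$
\item $r^{-C}e^{-2\pi\sqrt r}\le\inf(1+\rho)\le r^{C}e^{-2\pi\sqrt r}$.
\item Each of $r\inf\|M-D\|$, $r\inf(1-\tau)$ and $r^2\inf(1-\rho)$ lies between $1/C$ and $C$.
\end{enumerate}
\end{theo}
\begin{proof}
The lower bounds in 1 and 2 follow from Theorem \ref{th_low} and \eqref{eq_comp}, since $\sqrt{r+2}\le\sqrt r+1$.

For the upper bounds take $T=\pi\sqrt{2r/p}-C_1\log r$. Then
$$
\frac{pT^2}{2\pi^2}=r-\frac{\sqrt{2p}}{\pi}\,C_1\sqrt r\log r+O(\log^2r).
$$
If $C_1$ is a large enough constant, \eqref{eq_n} gives $n\le r$ for all large $r$. The bound in Theorem \ref{th_up} is then a constant times
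$$
Te^{-pT}=T\,r^{pC_1}e^{-\pi\sqrt{2pr}} .
$$
The case $p=1$ and \eqref{eq_comp} prove 1, and the case $p=2$ proves 2. The finitely many remaining values of $r$ are covered by enlarging $C$.

For 3 we use \eqref{eq_meas}, together with
$$
1-\tau=2\,\E|U-V|+4\,\E\bigl[(M-D)(U,V)\bigr],\qquad\|M-D\|\ge\int_0^1\bigl(t-D(t,t)\bigr)dt=\tfrac12\,\E|U-V| .
$$
Theorem \ref{th_M} and Jensen's inequality give the lower bounds. Example \ref{ex_M} gives the upper bounds.
\end{proof}

\begin{rem}
\begin{itemize}
\item As $\varepsilon\to0$, the least number of terms needed to reach $\rho\le-1+\varepsilon$ is asymptotic to $\log^2(1/\varepsilon)/(4\pi^2)$. The least number needed to reach $\rho\ge1-\varepsilon$ has order $\varepsilon^{-1/2}$.
\item The exact infimum of $\rho$ on $\cR_1$ remains open. By Theorem \ref{th_rho} and the example in \cite{KPS}, it lies between $-0.8275$ and $-0.7543$. Table \ref{table} in the Appendix compares the bounds for one term.
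\end{itemize}
\end{rem}

\section*{Appendix}

\begin{table}[h!]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Generators} & \textbf{Source} & \textbf{Minimum of $\beta$} & \textbf{Lower bound on $\rho$}\\
\midrule
Concave, as in \cite{AS} & follows from \cite{AS} & $-0.2$ & $33-48\log2\approx-0.271$\\
Nonincreasing and $C^1$ & \cite{KPS} & & $-0.9139\ldots$\\
Arbitrary & Theorems \ref{th_env}, \ref{th_rho} & $\approx-0.602$ & $-0.8274\ldots$\\
\bottomrule
\end{tabular}
\caption{Negative dependence with one separate term. The values in the first row are attained by the Ali--Mikhail--Haq copula $uv/(1+(1-u)(1-v))$.}
\label{table}
\end{table}

\end{document}
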